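# A CHARACTERIZATION OF THE CONNECTIONS INDUCED BY SMOOTH MONOTONE QUANTUM DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider divergences between positive definite density matrices that are defined in all finite dimensions, monotone under quantum channels, and smooth on a neighbourhood of the diagonal, which may depend on the dimension. Their second order term, when positive definite, is one of Petz's monotone metrics. For every such metric we determine the possible third order terms, and hence the induced affine connections. If the representing measure of the metric has finite support, with $n$ points in $(0,1]$, the connections form an explicit affine space of dimension $n^2$. If the support is infinite, we determine the possible expansions to all orders: monotonicity imposes nothing beyond invariance under reversible channels. A one-parameter family of connections, as in Čencov's theorem, occurs only for multiples of the smallest and the largest monotone metric.

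*Key words and phrases:* Affine connection, Čencov's theorem, data processing, monotone metric, quantum divergence, Taylor expansion.

## 1. Introduction

Two states cannot become easier to tell apart when both are sent through the same channel. A divergence that respects this principle is called monotone. There are many monotone divergences, and one would like to know how much of their local behaviour is dictated by the principle alone.

For probability distributions the answer is very rigid. Čencov (1972) identified the second order term with a multiple of the Fisher metric. Corcuera and Giummolè (1998) continued the expansion. On finite sample spaces the third order term contains one constant, which selects one of the α-connections of Amari (1985), and the fourth order term contains two. Invariant tensors of higher order are described in Ay et al. (2017).

For density matrices, the second order problem was posed by Morozova and Čencov (1991) and solved by Petz (1996): monotone metrics correspond to symmetric measures $\mu$ on $[0,1]$. Lesniewski and Ruskai (1999) showed that each of them comes from a monotone divergence. Beyond second order, the results known to us concern particular constructions. The closest is that of Jenčová (2003), who computed the connections of Petz's quasi-entropies and found the flat ones. See also Grasselli and Streater (2001) for the mixture and exponential connections, Takahashi and Fujiwara (2017) for the sandwiched Rényi divergences, and Bradlyn (2026) for a third order tensor attached to the Bures metric.

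Here we solve the third order problem for every monotone metric, among divergences that are defined in all finite dimensions and smooth near the diagonal. The answer depends on the set $\Sigma=\operatorname{supp}\mu\setminus\{0\}$. If $\Sigma$ has $n<\infty$ points, the cubic terms of $D(\rho,\rho+X)$ are exactly

$$\operatorname{Re}\sum_{s,t\in\Sigma}c_{st}\operatorname{Tr}XA_sA_t,\qquad\text{where}\quad (1-s)\rho A_s+sA_s\rho=X,$$

and they form a real space of dimension $n^2$ (Theorem 5.1). Quasi-entropies give only a bounded subset, of dimension at most $n$. If $\Sigma$ is infinite, as it is for the metric of the relative entropy, then every series of smooth invariant terms that starts with the metric is the Taylor series of a monotone divergence (Theorem 4.1). For finite $\Sigma$ the fourth order term is subject to inequalities, which we do not describe completely.

The role of the support is suggested by the theory of sufficiency. Hiai et al. (2011) showed by interpolation that a channel preserving a quasi-entropy with large enough support is reversible. Quantitative results of this kind are due to Carlen and Vershynina (2018) and, for metrics, to Gao et al. (2024). We borrow the interpolation idea to show that a metric with infinite support controls, linearly and on compact sets of states, the loss of every invariant form. For finite support we construct two families of channels that preserve the metric and force the cubic term to be rational.

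## 2. Some preliminary definitions

Let $\mathcal S_d$ be the set of positive definite $d\times d$ matrices of trace one, which we call states. The letter $X$ denotes a traceless Hermitian matrix. A *channel* is a completely positive, trace preserving map between full matrix algebras.

DEFINITION 2.1. A *divergence* is a function $D(\rho,\sigma)\in(-\infty,+\infty]$, defined on $\mathcal S_d\times\mathcal S_d$ for every $d$. It is *monotone* if $D(\Phi\rho,\Phi\sigma)\le D(\rho,\sigma)$ for every channel $\Phi$ that takes states to states. It is *smooth* if, for every $d$, it is finite and $C^\infty$ on some neighbourhood of the diagonal.

Constant channels show that, for a smooth monotone divergence, $D(\rho,\rho)$ is independent of $\rho$ and is the minimum of $D$. We take this value to be zero. The Taylor series in $X$ is then

$$D(\rho,\rho+X)\sim G(\rho,X)+T_3(\rho,X)+T_4(\rho,X)+\cdots,\tag{2.1}$$

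where $G$ is quadratic in $X$ and $T_k$ is homogeneous of degree $k$.

DEFINITION 2.2. A finite or infinite sequence $(G,T_3,T_4,\dots)$ is *realizable* if one smooth monotone divergence has these terms in (2.1), at every state and in every dimension.

The form $G$ satisfies $G(\Phi\rho,\Phi X)\le G(\rho,X)$. When it is positive definite it is called a *monotone metric*, and we consider only this case. For $0\le s\le1$ put

$$J_s(A)=(1-s)\rho A+sA\rho,\qquad A_s=J_s^{-1}(X),\qquad g_s=\operatorname{Tr}XA_s .$$

Then $A_s^*=A_{1-s}$. We also write $Y=A_1=X\rho^{-1}$. The next statement is the theorem of Petz (1996), combined with the integral representation of Kubo and Ando (1980).

THEOREM 2.1. *The monotone metrics are the forms $G=\int_0^1g_s\,\mu(ds)$, where $\mu$ is a nonzero finite positive measure invariant under $s\mapsto1-s$. The measure is determined by $G$.*

DEFINITION 2.3. The *rank* of $G$ is the number of points of $\Sigma=\operatorname{supp}\mu\setminus\{0\}$.

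Up to scale there are two metrics of rank one. The set $\Sigma=\{1/2\}$ gives the symmetric logarithmic derivative (SLD) metric, and $\Sigma=\{1\}$ gives the right logarithmic derivative (RLD) metric. They are the smallest and the largest metric of given mass $\mu([0,1])$. Lebesgue measure gives the Kubo–Mori metric. The rank is finite exactly when Petz's operator monotone function $f$, given by $1/f(u)=\int((1-s)u+s)^{-1}\mu(ds)$, is rational.

From now on, matrix entries refer to an eigenbasis of $\rho$, with eigenvalues $\lambda_i$.

DEFINITION 2.4. An *invariant form* of degree $k\ge2$ is a real-valued function

$$T(\rho,X)=\sum_\pi\ \sum_{i_1,\dots,i_k}\theta_\pi(\lambda_{i_1},\dots,\lambda_{i_k})\prod_{a=1}^kX_{i_ai_{\pi(a)}}.\tag{2.2}$$

Here $\pi$ runs over the permutations of $\{1,\dots,k\}$ without fixed points. Each $\theta_\pi$ is a smooth complex function on $(0,\infty)^k$, independent of the dimension. For every cycle of $\pi$, of length $\ell$, it is homogeneous of degree $1-\ell$ in the variables of that cycle.

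Such a form is independent of the eigenbasis and smooth in $(\rho,X)$. To see this, cut $\theta_\pi$ off outside a compact set and write it as a Fourier integral. Then (2.2) is locally an integral of products of traces $\operatorname{Tr}e^{i\xi_1\rho}X\cdots e^{i\xi_\ell\rho}X$ against a rapidly decreasing density.

PROPOSITION 2.1. *Every term in the expansion (2.1) of a smooth monotone divergence is an invariant form.*

The proof uses only invariance under reversible channels and is deferred to the Appendix. In degree three the proposition reads

$$T_3=\sum_{i,j,k}\theta(\lambda_i,\lambda_j,\lambda_k)X_{ij}X_{jk}X_{ki},\tag{2.3}$$

where $\theta$ is homogeneous of degree $-2$ and can be taken cyclically symmetric. It is then determined by the coefficient of $X_{12}X_{23}X_{31}$, and we call it the *kernel* of $T_3$. Thus invariance leaves free a function of two variables, where the classical theory has a constant.

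Following Eguchi (1992), $D$ induces a connection with coefficients $\Gamma_{ijk}=-\partial_k\tilde\partial_i\tilde\partial_jD$ on the diagonal, the tilde referring to the second argument. In affine coordinates on $\mathcal S_d$,

$$\Gamma_{ijk}=6(T_3)_{ijk}-2\partial_kG_{ij}.\tag{2.4}$$

For given $G$, the connection and the cubic term therefore determine each other.

## 3. The loss under a channel

A *triple* $(\rho,X,\Phi)$ consists of a state, a traceless Hermitian matrix, and a channel such that $\rho'=\Phi\rho$ is a state. We put $X'=\Phi X$. A prime on any function of $(\rho,X)$ denotes its value at $(\rho',X')$.

The triple has *level* $N$ if $\rho\ge I/N$ and $\rho'\ge I/N$. Both dimensions are then at most $N$. We write $\|\cdot\|$ for the operator norm. Constants $C$ and estimates $O(\cdot)$ are uniform over the triples of a given level. They may depend on the level and on the metrics and forms under discussion. At a fixed level, every monotone metric is comparable with $\|X\|^2$.

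### 3.1 *The loss of a monotone metric*

By Stinespring's theorem, $\Phi^*(P)=V^*(P\otimes I)V$ for an isometry $V$. We omit the factor $\otimes I$. For a matrix-valued function $W(\rho,X)$ put

$$\delta(W)=VW-W'V.$$

Then

$$\delta(W_1W_2)=\delta(W_1)W_2+W_1'\delta(W_2).\tag{3.1}$$

We use the inner product $\langle P_1,P_2\rangle=\operatorname{Tr}\rho P_1^*P_2$, for which $\|P\|^2/N\le\langle P,P\rangle\le\|P\|^2$.

LEMMA 3.1. *For $0\le s\le1$,*

$$\varepsilon_s^2:=g_s-g_s'=s\langle\delta(A_s),\delta(A_s)\rangle+(1-s)\langle\delta(A_s^*),\delta(A_s^*)\rangle .$$

*In particular, $\delta(A_s)=O(\varepsilon_s)$ if $s>0$, and $\delta(A_s^*)=O(\varepsilon_s)$ if $s<1$.*

PROOF. Expanding the right side gives

$$\operatorname{Tr}A_s^*J_s(A_s)-2\operatorname{Re}\operatorname{Tr}\Phi^*(A_s')^*J_s(A_s)+\operatorname{Tr}(A_s')^*J_s'(A_s').$$

Since $J_s(A_s)=X$, this equals $g_s-2g_s'+g_s'$. □

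### 3.2 *The loss of an invariant form*

DEFINITION 3.1. An *expression* of degree $k\ge1$ is a matrix-valued function $W(\rho,X)$ with entries

$$W_{i_0i_k}=\sum_{i_1,\dots,i_{k-1}}\phi\Big(\frac{\lambda_{i_0}}{\lambda_{i_1}},\dots,\frac{\lambda_{i_{k-1}}}{\lambda_{i_k}}\Big)Y_{i_0i_1}\cdots Y_{i_{k-1}i_k},$$

where $\phi$ is a smooth complex function on $(0,\infty)^k$, independent of the dimension. The expressions of degree zero are the constant multiples of $I$.

Let $\Delta P=\rho P\rho^{-1}$, so that

$$\operatorname{Tr}\rho P_1P_2=\operatorname{Tr}\rho P_2\,\Delta P_1.\tag{3.2}$$

Expressions are closed under products and adjoints, and under $\psi(\Delta)$ for smooth $\psi$ on $(0,\infty)$. In particular $A_s=\psi_s(\Delta)Y$ is an expression, where $\psi_s(u)=((1-s)u+s)^{-1}$. If $W$ has degree $k$, then $W$ and $W'$ are $O(\|X\|^k)$. If $k\ge2$, then $\operatorname{Re}\operatorname{Tr}\rho W$ is an invariant form. For two expressions we put

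$$b(U,W)=\operatorname{Tr}\rho V^*U'\delta(W)=\operatorname{Tr}\rho\,\Phi^*(U')W-\operatorname{Tr}\rho'U'W'.$$

PROPOSITION 3.1. *Let $B$ be a monotone metric of infinite rank, and put $\beta=(B-B')^{1/2}$.*

(a) *If $W$ is an expression of degree $k\ge1$, then $\delta(W)=O(\|X\|^{k-1}\beta)$.*

(b) *If $U_1,U_2$ are expressions of total degree $k\ge1$ and $0<s\le1$, then*
$$\operatorname{Tr}\rho V^*U_1'\delta(A_s)U_2=O(\|X\|^{k-1}\beta\,\varepsilon_s).$$

(c) *If $T$ is an invariant form of degree $k$, then $T-T'=O(\|X\|^{k-2}\beta^2)$.*

PROOF. Fix the level $N$ and put $M=2N^2$. Since $B$ has infinite rank, there are disjoint closed intervals $I_1,\dots,I_M\subset(0,1)$ of positive mass for its measure $\mu_B$. Given a triple, let $\Lambda\subset[1/N,N]$ consist of the ratios of two eigenvalues of $\rho$ and the ratios of two eigenvalues of $\rho'$. It has at most $M$ points.

We claim that, for every smooth $\phi$ and every choice of $s_l\in I_l$,

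$$\phi(u_1,\dots,u_k)=\sum_{l_1,\dots,l_k}c_{l_1\dots l_k}\prod_{a=1}^k\psi_{s_{l_a}}(u_a)\quad\text{on }\Lambda^k,\tag{3.3}$$

with coefficients bounded independently of the triple and of the $s_l$. Let $p=\prod_l(1/\psi_{s_l})$. Interpolate $\phi(u)\prod_ap(u_a)$ on $\Lambda^k$ by Newton's formula in each variable. The resulting polynomial has degree less than $M$ in each variable. Its coefficients are bounded, because divided differences are bounded by derivatives on $[1/N,N]^k$. The polynomials $p\psi_{s_l}$ form a basis of the polynomials of degree less than $M$, and this basis varies continuously over the compact set $\prod_lI_l$. Expanding in it and dividing by $\prod_ap(u_a)$ proves the claim.

(a) Since $\beta^2=\int\varepsilon_s^2\,\mu_B(ds)$, we can choose $s_l\in I_l$ with $\varepsilon_{s_l}^2\le\beta^2/\mu_B(I_l)$. Lemma 3.1 gives $\delta(A_{s_l})=O(\beta)$. By (3.3), $W$ is a linear combination, with bounded coefficients, of products of $k$ of the matrices $A_{s_l}$. Moreover, $W'$ is the same combination of the primed products. Now apply (3.1).

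(b) Put $\tilde U=\Delta^{-1}U_2$. By (3.2) and the identity $\tilde UV^*=V^*\tilde U'+\delta(\tilde U^*)^*$, the quantity to be estimated equals

$$b(\tilde UU_1,A_s)+\operatorname{Tr}\rho\,\delta(\tilde U^*)^*U_1'\delta(A_s).$$

The second term has the required size by (a), and is zero if $U_2$ has degree zero.

For the first term we need two identities. Expanding and using (3.2), we find for any expressions $U,W$ that

$$\begin{aligned}\langle\delta(U^*),\delta(W)\rangle&=\operatorname{Tr}\rho U\big(W-\Phi^*(W')\big)-b(U,W),\\ \langle\delta(W^*),\delta(\Delta U)\rangle&=\operatorname{Tr}\rho U\big(W-\Phi^*(W')\big)-b(\Delta U,\Delta W).\end{aligned}\tag{3.4}$$

Also $b(U,Y)=\operatorname{Tr}\Phi^*(U')X-\operatorname{Tr}U'X'=0$ for every $U$. Since $Y=(1-s)\Delta A_s+sA_s$, it follows that

$$s\,b(\Delta U,A_s)=-(1-s)\,b(\Delta U,\Delta A_s).$$

Take $U=(s\Delta+1-s)^{-1}(\tilde UU_1)$, an expression of degree $k$. By (3.4),

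$$\begin{aligned}b(\tilde UU_1,A_s)&=(1-s)\big[b(U,A_s)-b(\Delta U,\Delta A_s)\big]\\&=(1-s)\big[\langle\delta(A_s^*),\delta(\Delta U)\rangle-\langle\delta(U^*),\delta(A_s)\rangle\big].\end{aligned}$$

This vanishes if $s=1$. Otherwise it is $O(\|X\|^{k-1}\beta\varepsilon_s)$, by (a) and Lemma 3.1.

(c) This time fix the $s_l\in I_l$ independently of the triple. By (a) and Lemma 3.1, $\varepsilon_{s_l}=O(\beta)$. Substitute $X_{ij}=Y_{ij}\lambda_j$ in (2.2). By homogeneity, the coefficient becomes a product of one eigenvalue from each cycle, times a smooth function of the ratios $\lambda_{i_a}/\lambda_{i_{\pi(a)}}$.

By (3.3), $T$ is therefore a linear combination, with bounded coefficients, of products of factors $\operatorname{Tr}\rho W$. Each $W$ is a product of $\ell\ge2$ of the matrices $A_{s_l}$, and $T'$ is the same combination of the primed factors. For each factor, (3.1) and (b) give

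$$\operatorname{Tr}\rho W-\operatorname{Tr}\rho'W'=\operatorname{Tr}\rho V^*\delta(W)=O(\|X\|^{\ell-2}\beta^2).$$

Replacing the factors by their primed versions one at a time proves (c). □

### 3.3 *From Taylor series to divergences*

The next lemma is Borel's summation, arranged so that it respects the estimate (c).

LEMMA 3.2. *Let $B$ and $\beta$ be as in Proposition 3.1, let $m\ge3$, and let $T_k$ be an invariant form of degree $k$ for each $k\ge m$. There is a smooth function $R(\rho,X)$, defined in all dimensions, whose Taylor series at $X=0$ is $\sum_{k\ge m}T_k$ and which satisfies $R-R'=O(\|X\|^{m-2}\beta^2)$.*

PROOF. Let $\chi$ be smooth, with values in $[0,1]$, equal to one near zero and equal to zero on $[1,\infty)$. Put $R_k=\chi(B/\eta_k)T_k$, where $0<\eta_k\le1$. At level $N$ we have, with a constant independent of $\eta_k$,

$$|R_k-R_k'|\le C_{k,N}\min(B,\eta_k)^{(k-2)/2}\beta^2.\tag{3.5}$$

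Indeed, if $B'\ge\eta_k$, both terms vanish. If $B'\le B/2$, both are at most $C\min(B,\eta_k)^{k/2}$ in modulus, and $B\le2\beta^2$. In the remaining case $B<2\eta_k$, and

$$|R_k-R_k'|\le|T_k-T_k'|+C|T_k'|\beta^2/\eta_k,$$

so that (3.5) follows from Proposition 3.1(c).

For $k>m$, the right side of (3.5) is at most $C_{k,N}\eta_k^{1/2}B^{(m-2)/2}\beta^2$. Rescaling $X$ by $\eta_k^{1/2}$ shows that the derivatives of $R_k$ of order less than $k$ are bounded by $C_{k,N}\eta_k^{1/2}$ on $\{\rho\ge I/N\}$, after enlarging the constant. Choose $\eta_k$ with $C_{k,k}\eta_k^{1/2}\le2^{-k}$. The bounds for level $k$ apply at level $N$ whenever $k\ge N$. Hence $R=\sum_kR_k$ converges locally with all its derivatives and has the stated properties. □

We next pass from local to global monotonicity. The supremum used below is the usual minimal extension of a monotone function; see Gour and Tomamichel (2020).

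LEMMA 3.3. *Let $F(\rho,X)$ be a smooth real function, defined in all dimensions, whose Taylor series at $X=0$ begins with a monotone metric $G$. Suppose that for each $N$ there is $\gamma_N>0$ such that $F\ge F'$ on all triples of level $N$ with $G<\gamma_N$. Then there is a bounded smooth monotone divergence $D$, positive off the diagonal, such that $D(\rho,\rho+X)=F(\rho,X)$ near the diagonal in each dimension.*

PROOF. By compactness we may decrease $\gamma_N$ so that $\gamma_N\le1$ and $|F-G|\le G/3$ whenever $\rho\ge I/N$ and $G<\gamma_N$. Put

$$\mathcal U_N=\{(\rho,X):\rho>I/N,\ G<\gamma_N/2\},\qquad\mathcal U=\bigcup_N\mathcal U_N .$$

In each dimension, $\mathcal U$ is open and contains all pairs $(\rho,0)$.

Consider a triple with $(\rho,X)\in\mathcal U_{N_1}$ and $(\rho',X')\in\mathcal U_{N_2}$. If $G'\le G/2$, then $F'\le4G'/3\le2G/3\le F$. Otherwise $G<\min(\gamma_{N_1},\gamma_{N_2})$, and the hypothesis at level $\max(N_1,N_2)$ gives $F'\le F$. Thus $F$ is monotone on all of $\mathcal U$. Define

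$$D(\rho,\rho+X)=\sup\{F(\Phi\rho,\Phi X):\Phi\text{ a channel},\ (\Phi\rho,\Phi X)\in\mathcal U\}.\tag{3.6}$$

The channel $P\mapsto\tau P+(1-\tau)(\operatorname{Tr}P)\rho$, with small $\tau>0$, shows that the set is nonempty and that $D>0$ when $X\ne0$. The function $D$ is bounded, is monotone because channels compose, and equals $F$ on $\mathcal U$. □

## 4. The infinite rank case

For these metrics the preceding estimates give the whole expansion.

THEOREM 4.1. *Let $G$ be a monotone metric of infinite rank. A sequence $(G,T_3,T_4,\dots)$ is realizable if and only if each $T_k$ is an invariant form of degree $k$.*

PROOF. Necessity is Proposition 2.1. For sufficiency, complete a finite sequence with zeros, and apply Lemma 3.2 with $B=G$ and $m=3$. The function $F=G+R$ has the required Taylor series, and at each level

$$F-F'\ge(1-C\|X\|)(G-G').$$

This is nonnegative for small $X$, so Lemma 3.3 applies. □

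*Remark.* The theorem covers the Kubo–Mori and Wigner–Yanase metrics. For them, the kernel in (2.3) can be any smooth, cyclically symmetric function of degree $-2$ with $\theta(z,y,x)=\overline{\theta(x,y,z)}$. It need not be analytic, although the kernel of every monotone metric is.

## 5. The finite rank case

Throughout this section $G$ has rank $n<\infty$. We write

$$T_{st}=\operatorname{Tr}XA_sA_t,\qquad s,t\in\Sigma .$$

### 5.1 *Channels that preserve the metric*

Put $e=1$ if $1\in\Sigma$, and $e=0$ otherwise. Let

$$q(x,y)=\prod_{s\in\Sigma\cap(0,1)}\big((1-s)x+sy\big).$$

This is a symmetric polynomial of degree $n-e$. Let $\mathcal N$ be the complex space of functions

$$\frac{\Pi(x,y,z)}{(xyz)^e\,q(x,y)\,q(y,z)\,q(z,x)},\tag{5.1}$$

where $\Pi$ is a cyclically symmetric polynomial, homogeneous of degree $3n-2$, and of degree at most $2n-1$ in each variable. There are $\binom{3n}2-3\binom n2=3n^2$ monomials with these degrees. None is fixed by a cyclic shift, since $3$ does not divide $3n-2$. Hence $\dim\mathcal N=n^2$.

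PROPOSITION 5.1. *Let $T$ be an invariant cubic form such that $T=T'$ on every triple with $G=G'$. Then the kernel $\theta$ of $T$ belongs to $\mathcal N$.*

PROOF. By homogeneity we need not normalize the trace of $\rho$. Fix $x,y>0$ and put $h(z)=\theta(x,y,z)$. Let $m=2n+2$ and $P=\operatorname{diag}(z_1,\dots,z_m)$, with distinct positive entries. On $\mathbb C\oplus\mathbb C\oplus\mathbb C^m\oplus\mathbb C$ take

$$\rho=x\oplus y\oplus P\oplus1,\qquad X=\begin{pmatrix}0&\zeta&v^T&0\\ \bar\zeta&0&w^T&0\\ v&w&0&0\\0&0&0&0\end{pmatrix},$$

where $\zeta\in\mathbb C$ and $v,w\in\mathbb R^m$. Write $v^s=((1-s)P+sx)^{-1}v$ and $w^s=((1-s)P+sy)^{-1}w$. By (2.3) and the symmetry of $\mu$,

$$T=6\operatorname{Re}\big(\zeta\,w^Th(P)v\big),\qquad G=2\int\Big(\frac{|\zeta|^2}{(1-s)x+sy}+v^Tv^s+w^Tw^s\Big)\mu(ds).\tag{5.2}$$

These formulas remain valid for any real positive definite $P$ and any positive last entry of $\rho$.

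Let $\mathbf 1=(1,\dots,1)^T\in\mathbb C^m$ and $E=\mathbf 1\mathbf 1^T$. Let $o$ be the unit vector of the last summand, and let $\tau>0$ be small. We use two channels.

The first has Kraus operators $1\oplus1\oplus I\oplus\sqrt{1-m\tau}$ and $\sqrt\tau\,\mathbf 1o^T$. It replaces $P$ by $P+\tau E$, changes the last entry of $\rho$, and leaves $X$ unchanged. Suppose that

$$\mathbf 1^Tv^s=\mathbf 1^Tw^s=0\tag{5.3}$$

for $s\in1-\Sigma=\operatorname{supp}\mu\setminus\{1\}$. Then $v^s$ and $w^s$ are unchanged for these $s$, and trivially also for $s=1$. Thus $G=G'$.

The second has Kraus operators $1\oplus1\oplus L\oplus1$ and $\sqrt{2\tau-m\tau^2}\,o\mathbf 1^T$, where $L=I-\tau E$. It replaces $(P,v,w)$ by $(LPL,Lv,Lw)$ and changes the last entry of $\rho$. Suppose now that (5.3) holds for $s\in\Sigma$. For these $s$ we have $Lv^s=v^s$ and

$$((1-s)LPL+sx)v^s=Lv,$$

so the term $v^Tv^s$ in (5.2) is unchanged. For $s=0$ this term is $v^TP^{-1}v$, which is also unchanged. The same holds for $w$, so again $G=G'$.

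In both cases $T$ is preserved for every $\zeta$. Differentiate at $\tau=0$, using the divided difference formula for the derivative of a matrix function (Bhatia (1997), Chapter V). The derivative of $h(P+\tau E)$ has entries $h[z_i,z_j]$. The derivative of $Lh(LPL)L$ has entries

$$-h(z_i)-h(z_j)-(z_i+z_j)h[z_i,z_j]=-2(zh)[z_i,z_j].$$

Consequently

$$\sum_{i,j}w_iv_j\,\varphi[z_i,z_j]=0\tag{5.4}$$

whenever (5.3) holds on $\Sigma_0$, where $(\varphi,\Sigma_0)$ is either $(h,1-\Sigma)$ or $(zh,\Sigma)$.

We now choose $v$ and $w$. Put $p_x(z)=\prod_{s\in\Sigma_0}((1-s)z+sx)$, and define $p_y$ likewise. Split $\{1,\dots,m\}$ into two sets $K_1,K_2$ of $n+1$ elements, and put $\omega_a(z)=\prod_{i\in K_a}(z-z_i)$. Define $v$, supported on $K_1$, and $w$, supported on $K_2$, by the partial fraction expansions

$$\frac{p_x(z)}{\omega_1(z)}=\sum_{j\in K_1}\frac{v_j}{z-z_j},\qquad\frac{p_y(z)}{\omega_2(z)}=\sum_{i\in K_2}\frac{w_i}{z-z_i}.$$

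For $s\in\Sigma_0$, the number $\mathbf 1^Tv^s$ is a divided difference of order $n$ of the polynomial $p_x(z)/((1-s)z+sx)$, which has degree less than $n$. It therefore vanishes, and so does $\mathbf 1^Tw^s$. The left side of (5.4) equals

$$\sum_{i\in K_2}w_i\varphi(z_i)\frac{p_x(z_i)}{\omega_1(z_i)}+\sum_{j\in K_1}v_j\varphi(z_j)\frac{p_y(z_j)}{\omega_2(z_j)}=(\varphi p_xp_y)[z_1,\dots,z_{2n+2}].$$

Since the nodes are arbitrary, $\varphi p_xp_y$ is a polynomial of degree at most $2n$.

Put $H(z)=h(z)q(z,x)q(z,y)$. The two choices of $(\varphi,\Sigma_0)$ show that $z^{2e}H$ and $zH$ are polynomials of degree at most $2n$. For either value of $e$, these two functions are $z^eH$ and $z^{e+1}H$ in some order. So $z^eH$ is a polynomial of degree at most $2n-1$.

By cyclic symmetry, $\Pi=(xyz)^eq(x,y)q(y,z)q(z,x)\theta$ is a polynomial of degree at most $2n-1$ in each variable separately. By Lagrange interpolation it is a polynomial in the three variables jointly. It is homogeneous of degree $3n-2$, so $\theta\in\mathcal N$. □

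### 5.2 *Construction of the divergences*

Let $B$ be the Kubo–Mori metric, so that $B\ge\|X\|^2$. Put $\beta^2=B-B'$ and $\varepsilon^2=G-G'$. Then

$$\mu(\{r\})\,\varepsilon_r^2\le\varepsilon^2\quad(r\in\Sigma),\qquad\varepsilon=O(\beta),\qquad\beta=O(\|X\|),\tag{5.5}$$

where the second estimate follows from Lemma 3.1 and Proposition 3.1(a).

The loss of $T_{st}$ contains terms that are only linear in $\varepsilon$, so the loss of $G$ does not suffice to absorb it. We shall compensate for these terms with a quartic form, which must be the same at all levels.

DEFINITION 5.1. A pair $(Z,U)$ is *admissible* if $Z\rho^{-1}$ and $U$ are expressions of degree two, and the matrices $\hat Z=\Phi(Z)-Z'$ and $\hat U=\Phi^*(U')-U$ satisfy

$$\hat Z,\ \hat U=O(\|X\|\varepsilon),\qquad\operatorname{Tr}W'\hat Z,\ \operatorname{Tr}\rho W\hat U=O(\|X\|^2\beta\varepsilon)$$

for every expression $W$ of degree two.

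Complex multiples of admissible pairs are admissible.

LEMMA 5.1. *For $t\in\Sigma$, the pairs $(A_tX,0)$ and $(XA_t^*,0)$ are admissible. If $1\in\Sigma$, so is $(0,Y^*Y)$.*

PROOF. For $Z=A_tX$ and any matrix $P$ on the output space,

$$\operatorname{Tr}P\hat Z=\operatorname{Tr}\rho V^*P\delta(A_t)Y .$$

The two estimates follow from Lemma 3.1, Proposition 3.1(b) and (5.5). Taking adjoints gives the second pair.

For $U=Y^*Y$, the identity $Y'V=VY-\delta(Y)$ gives

$$\hat U=\delta(Y)^*\delta(Y)-Y^*V^*\delta(Y)-\delta(Y)^*VY .$$

Here $\delta(Y)=O(\varepsilon)$, since $1\in\Sigma$. This proves the bound on $\hat U$, and the first term contributes $O(\|X\|^2\varepsilon^2)$ to $\operatorname{Tr}\rho W\hat U$. For the other two terms, (3.2) gives

$$\begin{aligned}\operatorname{Tr}\rho WY^*V^*\delta(Y)&=\operatorname{Tr}\rho V^*\delta(Y)\Delta(WY^*),\\ \overline{\operatorname{Tr}\rho W\delta(Y)^*VY}&=\operatorname{Tr}\rho V^*\delta(Y)W^*\Delta(Y^*).\end{aligned}$$

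Both are $O(\|X\|^2\beta\varepsilon)$, by Proposition 3.1(b) with $s=1$. □

For $r\in\Sigma$ put

$$\ell_r(Z,U)=2\operatorname{Re}\big[\operatorname{Tr}Z^*V^*\delta(A_r)+r\,b(U^*,A_r)\big].$$

LEMMA 5.2. *Let $(Z,U)$ be admissible, $r\in\Sigma$ and $\kappa>0$. There is an invariant quartic form $Q$ such that, at every level,*

$$\kappa\varepsilon_r^2+\ell_r(Z,U)+Q-Q'\ge-C\|X\|^2\beta\varepsilon .$$

PROOF. It suffices to treat $\kappa=1$. The general case follows by applying this to $(Z/\kappa,U/\kappa)$ and multiplying by $\kappa$.

We adapt the Schwarz inequality argument of Lesniewski and Ruskai (1999). For arbitrary matrices $P_1,P_2$ put

$$\begin{aligned}\Psi(\rho;P_1,P_2)&=\max_A\big\{2\operatorname{Re}\operatorname{Tr}P_1^*A-r\operatorname{Tr}\rho(A-P_2)^*(A-P_2)-(1-r)\operatorname{Tr}\rho AA^*\big\}\\&=\operatorname{Tr}(P_1+rP_2\rho)^*J_r^{-1}(P_1+rP_2\rho)-r\operatorname{Tr}\rho P_2^*P_2 .\end{aligned}$$

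Restrict the maximum to matrices $A$ in the range of $\Phi^*$, and use $\Phi^*(P)^*\Phi^*(P)\le\Phi^*(P^*P)$. This gives

$$\Psi\big(\rho;X+Z,\Phi^*(U')\big)\ge\Psi\big(\rho';X'+\Phi(Z),U'\big).$$

The second formula for $\Psi$ shows that

$$\Psi(\rho;X+P_1,P_2)=g_r+2\operatorname{Re}\operatorname{Tr}(P_1+rP_2\rho)^*A_r+\Psi(\rho;P_1,P_2).$$

The inequality therefore becomes

$$\varepsilon_r^2+\ell_r(Z,U)+\Psi(\rho;Z,U+\hat U)-\Psi(\rho';Z'+\hat Z,U')\ge0.\tag{5.6}$$

Let $W=J_r^{-1}(Z+rU\rho)$, an expression of degree two. Let $Q=\Psi(\rho;Z,U)$, an invariant quartic form. Then

$$\begin{aligned}\Psi(\rho;Z,U+\hat U)&=Q+2r\operatorname{Re}\operatorname{Tr}\rho(W-U)^*\hat U+O(\|\hat U\|^2),\\ \Psi(\rho';Z'+\hat Z,U')&=Q'+2\operatorname{Re}\operatorname{Tr}(W')^*\hat Z+O(\|\hat Z\|^2).\end{aligned}$$

By admissibility and (5.5), all the terms after $Q$ and $Q'$ are $O(\|X\|^2\beta\varepsilon)$. Substituting in (5.6) completes the proof. □

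PROPOSITION 5.2. *Let $T_3=2\operatorname{Re}\sum_{s,t\in\Sigma}c_{st}T_{st}$, with complex coefficients. There is an invariant quartic form $T_4$ such that $(G,T_3,T_4,T_5,\dots)$ is realizable for every choice of invariant forms $T_5,T_6,\dots$.*

PROOF. By (3.1),

$$T_{st}-T_{st}'=\operatorname{Tr}XV^*\delta(A_sA_t)=\operatorname{Tr}A_tXV^*\delta(A_s)+\operatorname{Tr}XV^*A_s'\delta(A_t).$$

If $s<1$, substitute $V^*A_s'=A_sV^*-\delta(A_s^*)^*$ in the last term. If $s=1$, substitute instead $XV^*=\rho V^*(Y')^*+\rho\,\delta(Y)^*$. By Lemma 3.1, up to an error $O(\|X\|\varepsilon^2)$,

$$2\operatorname{Re}c\,(T_{st}-T_{st}')=\ell_s(\bar cXA_t^*,0)+\begin{cases}\ell_t(\bar cA_{1-s}X,0),&s<1,\\ \ell_t(0,\bar c\,t^{-1}Y^*Y),&s=1.\end{cases}$$

All these pairs are admissible by Lemma 5.1, since $1-s\in\Sigma$ when $s<1$.

Apply Lemma 5.2 to each of the $2n^2$ resulting terms, with

$$\kappa=\frac1{4n^2}\min_{r\in\Sigma}\mu(\{r\}).$$

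Adding the inequalities and using (5.5), we obtain one invariant quartic form $Q$ such that, at every level,

$$T_3-T_3'+Q-Q'\ge-\tfrac12\varepsilon^2-C\|X\|\varepsilon^2-C\|X\|^2\beta\varepsilon .$$

Put $T_4=Q+B^2$, and note that $B^2-(B')^2\ge\|X\|^2\beta^2$. Given $T_5,T_6,\dots$, take $R$ from Lemma 3.2 with $m=5$, and let $F=G+T_3+T_4+R$. Then

$$\begin{aligned}F-F'&\ge\tfrac12\varepsilon^2+\|X\|^2\beta^2-C\|X\|\big(\varepsilon^2+\|X\|\beta\varepsilon+\|X\|^2\beta^2\big)\\&\ge\big(\tfrac12-2C\|X\|\big)\big(\varepsilon^2+\|X\|^2\beta^2\big).\end{aligned}$$

At each level this is nonnegative for small $X$, and Lemma 3.3 applies. □

### 5.3 *The cubic terms and the connections*

THEOREM 5.1. *Let $G$ be a monotone metric of finite rank $n$. For an invariant cubic form $T_3$, the following are equivalent:*

(i) *$(G,T_3)$ is realizable;*

(ii) *$T_3=T_3'$ on every triple with $G=G'$;*

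(iii) *$T_3=\operatorname{Re}\sum_{s,t\in\Sigma}c_{st}\operatorname{Tr}XA_sA_t$ for some complex constants $c_{st}$.*

*These forms constitute a real vector space of dimension $n^2$. For each of them there is a fourth order term after which all higher terms can be prescribed arbitrarily among the invariant forms.*

PROOF. If (i) holds and $G=G'$, monotonicity applied to $(\rho,\rho+\tau X)$ gives $\tau^3(T_3-T_3')+O(\tau^4)\ge0$ for small $\tau$ of either sign. This proves (ii). Proposition 5.2 shows that (iii) implies (i), and gives the last assertion.

In particular, the real and imaginary parts of $T_{st}$ satisfy (ii). By Proposition 5.1 the kernel of $T_{st}$ lies in $\mathcal N$. With $m_s(x,y)=(1-s)x+sy$, this kernel is one third of

$$\frac1{m_s(y,z)m_t(z,x)}+\frac1{m_s(z,x)m_t(x,y)}+\frac1{m_s(x,y)m_t(y,z)}.$$

We show that these $n^2$ functions are linearly independent. Suppose that a combination with coefficients $c_{st}$ vanishes, and hence vanishes as a rational function. For $r\in\Sigma\cap(0,1)$, multiply by $m_r(z,x)$ and put $x=1-r$, $z=-r$. At this point $m_t(z,x)=t-r$, so we obtain

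$$\sum_{s\in\Sigma}\frac{c_{sr}}{(1-s)y-sr}+\sum_{t\in\Sigma}\frac{c_{rt}}{ty+(1-t)(1-r)}=0 .$$

The fractions in the first sum have distinct positive poles, except that the one with $s=1$ is constant. Those in the second sum have distinct nonpositive poles. Hence all $c_{sr}$ and $c_{rt}$ vanish. Only $c_{11}$ can remain, and it vanishes because $T_{11}\ne0$.

The kernels of the $T_{st}$ thus form a basis of $\mathcal N$. If $T_3$ satisfies (ii), Proposition 5.1 makes it a complex combination of the $T_{st}$. Since it is real-valued, (iii) follows. Finally, the complexification of the real space described in (iii) is identified with $\mathcal N$, so that space has dimension $n^2$. □

COROLLARY 5.1. *Fix a monotone metric $G$. The connections induced by the smooth monotone divergences with second order term $G$ form an affine space. Its dimension is $n^2$ if $G$ has finite rank $n$, and is infinite otherwise. It is a line exactly when $G$ is a multiple of the SLD or the RLD metric. In these two cases the cubic terms are, respectively, the real multiples of $\operatorname{Tr}\rho A_{1/2}^3$ and of $\operatorname{Tr}\rho(X\rho^{-1})^3$.*

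PROOF. Combine (2.4) and Proposition 2.1 with Theorems 4.1 and 5.1. For rank one, observe that $\operatorname{Tr}XA_s^2=\operatorname{Tr}\rho A_s^3$, and that this is real for $s=1/2$ and for $s=1$. □

*Remark.* The necessity in the two cases of rank one can also be deduced from the classical theorem. The SLD metric is attained by a measurement (Braunstein and Caves (1994)), and the RLD metric by a preparation from a classical model (Matsumoto (2005)). Condition (ii) then reduces the cubic term to that of Corcuera and Giummolè (1998).

### 5.4 *Concluding remarks*

Lemma 3.3 gives smoothness on a neighbourhood of the diagonal that may shrink with the level. When $\Sigma$ is finite and $1\notin\Sigma$, there is also an explicit construction with a uniform neighbourhood. The cubic terms can then be written as $\sum H_{st}\operatorname{Tr}XA_s^*A_t$, with $H$ a Hermitian $n\times n$ matrix. Consider

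$$D_H(\rho,\rho+X)=\sup_{(P_s)}\Big\{\sum_{s\in\Sigma}\mu(\{s\})\big(2\operatorname{Re}\operatorname{Tr}XP_s-\operatorname{Tr}P_s^*J_s(P_s)\big)+\sum_{s,t\in\Sigma}H_{st}\operatorname{Tr}XP_s^*P_t\Big\}.$$

Diagonalize $H$ relative to $\operatorname{diag}(s\mu(\{s\}))$, with eigenvalues $h_j$. The quadratic part in the braces becomes

$$-\sum_j\operatorname{Tr}(\rho-h_jX)\tilde P_j^*\tilde P_j-\sum_s(1-s)\mu(\{s\})\operatorname{Tr}\rho P_sP_s^*,$$

where the $\tilde P_j$ are fixed linear combinations of the $P_s$. The region where all $\rho-h_jX$ are positive definite is preserved by the channels of Definition 2.1. On it $D_H$ is rational, and monotone by the Schwarz inequality. Its expansion begins with $G$ and the given cubic term. Setting it equal to $+\infty$ elsewhere gives a smooth monotone divergence.

At finite rank the fourth order term is not free. There is a triple with $G=G'$ and $B>B'$, since otherwise Proposition 3.1(c) would make every invariant cubic form satisfy (ii). On such a triple monotonicity requires $T_4\ge T_4'$, and this fails once a large multiple of $B^2$ is subtracted from $T_4$. We have not found an explicit description of the convex set of realizable fourth order terms. Nor do we determine which expansions survive if joint convexity or additivity is required as well.

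## 6. Appendix

PROOF OF PROPOSITION 2.1. Polarize the term of degree $k$ to a symmetric complex $k$-linear form $T_\rho$ on traceless matrices. Extend it to all matrices through the projection $P\mapsto P-(\operatorname{Tr}P)\rho$.

Suppose that $\Phi\rho$ is a state, and that some channel $\Theta$ satisfies $\Theta\Phi\rho=\rho$ and $\Theta\Phi P_a=P_a$ for $a=1,\dots,k$. The fixed space of $\Theta\Phi$ is closed under adjoints. On pairs of states in this space, monotonicity applied twice shows that $\Phi$ preserves $D$. Hence

$$T_{\Phi\rho}(\Phi P_1,\dots,\Phi P_k)=T_\rho(P_1,\dots,P_k).\tag{6.1}$$

Let $E_{ij}$ denote the matrix units. For any permutation $\pi$ and positive numbers $\lambda_a$ with sum less than one, define the smooth function

$$\theta_\pi(\lambda_1,\dots,\lambda_k)=T_\rho(E_{1\pi(1)},\dots,E_{k\pi(k)}),\qquad\rho=\operatorname{diag}\Big(\lambda_1,\dots,\lambda_k,1-\sum_a\lambda_a\Big).$$

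Let $\rho$ now be any diagonal state of dimension greater than $k$, and let $i_1,\dots,i_k$ be distinct. Merging all the other coordinates into one is reversible on the matrices concerned. So (6.1) gives

$$T_\rho(E_{i_1i_{\pi(1)}},\dots,E_{i_ki_{\pi(k)}})=\theta_\pi(\lambda_{i_1},\dots,\lambda_{i_k}).\tag{6.2}$$

We first prove homogeneity. Let $c$ be a cycle of $\pi$, of length $\ell$. Consider the channel that removes the off-diagonal blocks between the coordinates in $c$ and the others, and then tensors the block of $c$ with $\operatorname{diag}(p,1-p)$, where $0<p<1$. It is reversible on block diagonal matrices. Apply (6.1) and expand multilinearly. By invariance under diagonal unitaries, a term vanishes unless all the matrix units of the cycle lie in the same copy of the block.

By (6.2), the function $\varphi(u)=u^\ell\theta_\pi(u\lambda_c,\lambda_{c^{\,\mathrm c}})$, in which only the variables of $c$ are scaled, therefore satisfies

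$$\varphi(u)=\varphi(pu)+\varphi((1-p)u).$$

Being continuous, it is linear. So $\theta_\pi$ is homogeneous of degree $1-\ell$ in the variables of $c$. It extends smoothly to $(0,\infty)^k$, with total degree $|\pi|-k$, where $|\pi|$ is the number of cycles.

It remains to allow repeated indices. Let $\rho\in\mathcal S_d$ be diagonal and take $m>k$. For fixed indices $i_a,j_a$, consider the multilinear function

$$(Z_1,\dots,Z_k)\longmapsto T_{\rho\otimes I/m}(E_{i_1j_1}\otimes Z_1,\dots,E_{i_kj_k}\otimes Z_k)$$

of $m\times m$ matrices. By (6.1) it is invariant under $Z_a\mapsto U_{i_a}Z_aU_{j_a}^*$, for arbitrary unitaries $U_1,\dots,U_d$. The first fundamental theorem of invariant theory states that a unitarily invariant multilinear function of vectors and covectors is a linear combination of complete contractions (Goodman and Wallach (2009), Chapter 5). Applying it to each $U_i$, we see that our function is a linear combination of

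$$\sum_{l_1,\dots,l_k}\ \prod_a(Z_a)_{l_al_{\pi(a)}},$$

over the permutations $\pi$ with $j_a=i_{\pi(a)}$ for all $a$.

Taking $Z_a=E_{a\pi(a)}$ and using (6.2), we find that the coefficient of $\pi$ is

$$\theta_\pi(\lambda_{i_1}/m,\dots,\lambda_{i_k}/m)=m^{k-|\pi|}\theta_\pi(\lambda_{i_1},\dots,\lambda_{i_k}).$$

Now take $Z_a=I/m$, for which the contraction equals $m^{|\pi|-k}$. Since $P\mapsto P\otimes I/m$ is reversible, (6.1) gives

$$T_\rho(E_{i_1j_1},\dots,E_{i_kj_k})=\sum_{\pi:\ j=i\circ\pi}\theta_\pi(\lambda_{i_1},\dots,\lambda_{i_k}).$$

Multiplying by $\prod_aX_{i_aj_a}$ and summing gives (2.2), with the sum over all permutations. If $\pi$ has a fixed point, then $\theta_\pi$ does not depend on the corresponding variable, and its term contains the factor $\operatorname{Tr}X=0$. □

## References

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*, Lecture Notes in Statistics, Vol. 28, Springer, New York.

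Ay, N., Jost, J., Lê, H. V. and Schwachhöfer, L. (2017). *Information Geometry*, Springer, Cham.

Bhatia, R. (1997). *Matrix Analysis*, Springer, New York.

Bradlyn, B. (2026). Multi-state geometry of density matrices and rectification sum rules, arXiv:2608.06326.

Braunstein, S. L. and Caves, C. M. (1994). Statistical distance and the geometry of quantum states, *Phys. Rev. Lett.*, **72**, 3439–3443.

Carlen, E. A. and Vershynina, A. (2018). Recovery and the data processing inequality for quasi-entropies, *IEEE Trans. Inform. Theory*, **64**, 6929–6938.

Čencov, N. N. (1972). *Statistical Decision Rules and Optimal Inference*, Nauka, Moscow (English translation (1982), American Mathematical Society, Providence).

Corcuera, J. M. and Giummolè, F. (1998). A characterization of monotone and regular divergences, *Ann. Inst. Statist. Math.*, **50**, 433–450.

Eguchi, S. (1992). Geometry of minimum contrast, *Hiroshima Math. J.*, **22**, 631–647.

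Gao, L., Li, H., Marvian, I. and Rouzé, C. (2024). Sufficient statistic and recoverability via quantum Fisher information, *Comm. Math. Phys.*, **405**, 180.

Goodman, R. and Wallach, N. R. (2009). *Symmetry, Representations, and Invariants*, Springer, New York.

Gour, G. and Tomamichel, M. (2020). Optimal extensions of resource measures and their applications, *Phys. Rev. A*, **102**, 062401.

Grasselli, M. R. and Streater, R. F. (2001). On the uniqueness of the Chentsov metric in quantum information geometry, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, **4**, 173–182.

Hiai, F., Mosonyi, M., Petz, D. and Bény, C. (2011). Quantum $f$-divergences and error correction, *Rev. Math. Phys.*, **23**, 691–747.

Jenčová, A. (2003). Flat connections and Wigner–Yanase–Dyson metrics, *Rep. Math. Phys.*, **52**, 331–351.

Kubo, F. and Ando, T. (1980). Means of positive linear operators, *Math. Ann.*, **246**, 205–224.

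Lesniewski, A. and Ruskai, M. B. (1999). Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, *J. Math. Phys.*, **40**, 5702–5724.

Matsumoto, K. (2005). Reverse estimation theory, complementality between RLD and SLD, and monotone distances, arXiv:quant-ph/0511170.

Morozova, E. A. and Čencov, N. N. (1991). Markov invariant geometry on manifolds of states, *J. Soviet Math.*, **56**, 2648–2669.

Petz, D. (1996). Monotone metrics on matrix spaces, *Linear Algebra Appl.*, **244**, 81–96.

Takahashi, K. and Fujiwara, A. (2017). Information geometry of sandwiched Rényi α-divergence, *J. Phys. A*, **50**, 165301.
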